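# MONOTONE VARIATIONAL INEQUALITIES OVER POLYTOPES WITH VERTICES IN A KNOWN SET: A BOUND ON THE NUMBER OF LINEAR SUBPROBLEMS THAT IS INDEPENDENT OF THE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a monotone mapping, with a known modulus of continuity, on a polytope of $R^n$. The polytope is accessed by solving linear subproblems, and its vertices belong to a known set of $N$ points. We give an algorithm that evaluates $F$ at feasible points only, drives the gap function to zero, and solves $O(n^{11}\log^3 n\,\log^2 N)$ linear subproblems *during its entire infinite run*. This bound depends neither on $F$ nor on the accuracy. For 0/1 polytopes it is polynomial in $n$. It counts linear subproblems only: the remaining work is not polynomial.

Key words: variational inequalities, gap function, linear minimization oracle, simplicial decomposition, centerpoints

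## INTRODUCTION

Marcotte [18] proposed to solve a monotone variational inequality (VI) over a polytope by decreasing its gap function $g$, touching the polytope only through linear subproblems, which we call *LP calls*. For a twice continuously differentiable mapping, and a parameter $\alpha$ that is small relative to its derivatives, he proved that $g(x^{k+1})\le g(x^k)(1-\alpha g(x^k))$ and that cluster points are equilibria. Every iteration makes new LP calls. Their number within one iteration is bounded only through the number of extreme points.

Later bounds retain one of these two features. Simplicial decomposition (Lawphongpanich and Hearn [16]) stops finitely when its restricted problems are solved exactly, but again because the extreme points are finitely many. Related methods are known to take exponentially many steps [6], [23]. The bounds of Juditsky and Nemirovski [15] grow as a power of $1/\varepsilon$, where $\varepsilon$ is the accuracy. So do those of Harks [10] for the Frank-Wolfe iteration, whose convergence on monotone problems was proved by Hough [13]. Cutting plane methods [8], [21] reduce the growth to powers of $\log(1/\varepsilon)$; see also [24] for convex minimization. Oracle bounds that ignore the objective are known for linear programs (Frank and Tardos [7]; see also [5]) and for convex functions with rational minimizers (Jiang [14]). An equilibrium of a nonlinear VI has no such arithmetic structure.

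We assume that the vertices lie in a known set of $N$ points. For integer vertices in $[0,B]^n$ one has $\log N=n\log(B+1)$. We prove the following for continuous monotone $F$ with a known modulus of continuity.

i) A single algorithm reaches every accuracy with a total of $O(n^{11}\log^3 n\log^2N)$ LP calls (Proposition 4.2). This is our main result.

ii) One prescribed accuracy is reached with $O(n^8\log^2 n\log^2N)$ LP calls and, for Lipschitzian $F$, a number of evaluations polynomial in $n$, $\log N$ and $\log(1/\varepsilon)$. If restricted problems can be solved exactly, the same number of LP calls gives an exact equilibrium (Proposition 4.1).

iii) If $F$ is monotone and can be evaluated on the convex hull of all $N$ points, one prescribed accuracy costs $O(n^2\log N)$ LP calls. Even for $F(x)=x$, a deterministic method may need $\Omega(n\log(N/n))$ calls (Propositions 5.1 and 5.2).

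We know of no earlier bound for monotone VIs that is polynomial in $n$ and $\log N$ and free of both $F$ and $\varepsilon$. These are oracle bounds, and our algorithms do not run in polynomial time.

Several tools are borrowed. The reweighting argument is Clarkson's [4], in the hitting set form of Brönnimann and Goodrich [3]. Cutting at a central point of a set of candidates appears in [1] and [17]. Certificates built from evaluations of $F$ come from [21]. Braverman, Kol, Moran and Saxena [2] study the communication complexity of linear feasibility over a known finite set, with the same two parameters.

Clarkson's method samples from the vertices, which we do not know. We overcome this with a second level of reweighting. Applying the resulting procedure to the valid inequalities of the polytope, as well as to its points, is what makes one budget of LP calls last forever.

The sections treat, in order:

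1. The problem and the assumptions.
2. Properties of cuts.
3. A covering procedure and two gap-minimizing algorithms.
4. Their convergence and their number of LP calls.
5. A smaller bound in a special case, a lower bound, and traffic assignment.

## 1. FORMULATION OF THE PROBLEM

Let $\Phi\subset R^n$, $n\ge2$, be a nonempty polytope. Let $F:\Phi\to R^n$ be continuous and monotone, that is, $(x-y)^T(F(x)-F(y))\ge0$ on $\Phi$.

**Definition 1.1.** The *cut* at $x\in\Phi$ is the affine function $c_x(y)=F(x)^T(y-x)$. The *gap* is $g(x)=-\min_{y\in\Phi}c_x(y)$. For a nonempty polytope $P\subseteq\Phi$ we put
$$\mathrm{Sol}(P)=\{x\in P: c_x\ge0\text{ on }P\}.$$
The points of $\mathrm{Sol}(\Phi)$, which are the zeros of $g$, are the *equilibria*.

The set $\mathrm{Sol}(P)$ is nonempty [11]. For an equilibrium $x^*$, monotonicity gives
$$c_z(x^*)\le F(x^*)^T(x^*-z)\le0\qquad\forall z\in\Phi. \tag{1.1}$$

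An LP call takes $p\in R^n$ and returns a vertex $LP(p)$ of $\Phi$ minimizing $p^Ty$. Ties may be broken arbitrarily. The algorithms learn about $\Phi$ in no other way. They are deterministic, they compute with real numbers, and computations on data already obtained are not counted. We use two assumptions.

**(A1)** A set $S$ of $N\ge n+1$ points containing the vertices of $\Phi$ is known. Its diameter is $D$.

**(A2)** A finite nondecreasing function $\omega$ is known, with $\omega(t)\to0$ as $t\downarrow0$ and $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ on $\Phi$.

The points of $S$ need not be feasible or rational. Assumption (A2) replaces the bounds on derivatives that determine $\alpha$ in [18]. Proposition 5.2 shows that (A1) cannot be dropped.

Below, a *halfspace* is a set $\{a<0\}$ with $a$ affine; the empty set and the whole space are included. We rely on the following classical facts.

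**Theorem 1.1.** Let $d\ge2$.

a) (Centerpoints; see [19].) For a finite nonempty multiset $X\subset R^d$ there is $z\in\operatorname{conv}X$ such that every open or closed halfspace containing $z$ contains at least $|X|/(d+1)$ members of $X$.

b) (See [19].) Halfspaces cut at most $(m+1)^{d+1}$ different subsets out of a set of $m$ points of $R^d$.

c) ([12], [22].) Let $\pi$ be a probability with finite support in $R^d$, and $0<\alpha\le1/2$. The support contains an *$\alpha$-net* of size $O((d/\alpha)\log(d/\alpha))$, that is, a set meeting every halfspace $H$ with $\pi(H)>\alpha$. It also contains an *$\alpha$-approximation* of size $O((d/\alpha^2)\log(d/\alpha))$, that is, a multiset $R$ with $\big|\pi(H)-|R\cap H|/|R|\big|\le\alpha$ for every halfspace $H$.

d) (Grünbaum [9].) A hyperplane through the centroid of a convex body, in any positive dimension, leaves at most the fraction $1-1/e$ of the volume on either side.

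We also use the minimax theorem. For affine functions $a_1,\dots,a_k$ and a polytope $P$, with $\lambda$ ranging over convex weights,
$$\max_\lambda\min_{y\in P}\sum_i\lambda_ia_i(y)=\min_{y\in P}\max_i a_i(y). \tag{1.2}$$

## 2. PROPERTIES OF CUTS

For $\varepsilon>0$, choose $t\in(0,1]$ with $D\omega(tD)\le\varepsilon/2$ and put $\eta(\varepsilon)=t\varepsilon/2$. If $F$ is $L$-Lipschitzian and $\varepsilon\le2LD^2$, we can take $\eta(\varepsilon)=\varepsilon^2/(4LD^2)$. The first lemma is a quantitative form of Minty's argument [20].

**Lemma 2.1.** Let $x_i\in\Phi$, let $\lambda_i$ be convex weights, and let $\bar x=\sum\lambda_ix_i$. Suppose that $\sum\lambda_ic_{x_i}\ge-\eta$ on $\Phi$. If $\eta=\eta(\varepsilon)$, then $g(\bar x)\le\varepsilon$. If $\eta=0$, then $\bar x$ is an equilibrium.

*Proof.* For $y\in\Phi$, monotonicity gives $F(y)^T(y-x_i)\ge c_{x_i}(y)$. Hence $F(y)^T(y-\bar x)\ge-\eta$. Take $y=\bar x+t(u-\bar x)$ with $u\in\Phi$. Then $F(y)^T(\bar x-u)\le\eta/t$, and so
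$$g(\bar x)\le\eta/t+D\omega(tD).$$
This proves the first claim. For the second, let $t\downarrow0$; only the continuity of $F$ is needed. □

The next lemma is the center of gravity method with the certificates of [21]. Put $C=D\max_\Phi\|F\|$ and $\ln^+=\max(\ln,0)$.

**Lemma 2.2.** Let $U\subset\Phi$ be finite and nonempty, $P=\operatorname{conv}U$, and $\eta>0$. With no LP call and at most $1+3n\ln^+(C/\eta)$ evaluations of $F$ in $P$, one can find a convex combination of cuts that is at least $-\eta$ on $P$.

*Proof.* Put $P_1=P$. Let $x_k$ be the centroid of $P_k$, with volumes taken in the affine hull of $P$. Stop if some convex combination of $c_{x_1},\dots,c_{x_k}$ is as required. Otherwise put $P_{k+1}=P_k\cap\{c_{x_k}\le0\}$.

If step $k$ does not stop, (1.2) gives $y\in P$ with $c_{x_i}(y)<-\eta$ for all $i\le k$. Then $\eta<C$, none of these cuts is constant on $P$, and $P_{k+1}$ contains $y+(\eta/C)(P-y)$. By Theorem 1.1 d), $(\eta/C)^n\le(1-1/e)^k$. Therefore $k\le3n\ln(C/\eta)$. □

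A tolerance $\eta$ makes the preceding construction useful for one accuracy only. The following lemma produces an inequality that holds no tolerance.

**Lemma 2.3.** Let $U$ and $P$ be as above. Suppose we are given $\bar y\in\Phi$ with $c_x(\bar y)<0$ for every $x\in\mathrm{Sol}(P)$. With no LP call and finitely many evaluations of $F$ in $\Phi$, one can find an affine function that is nonnegative on $U$ and negative at every equilibrium.

*Proof.* Let $z_1,z_2,\dots$ be dense in $P'=\operatorname{conv}(U\cup\{\bar y\})$. For $j=1,2,\dots$ evaluate $F(z_j)$ and compute
$$\sigma_j=\min_{x\in P}\max_{i\le j}c_{z_i}(x).$$
We claim that $\sigma_j>0$ for some $j$.

For each $x\in P$ there is $w\in P'$ with $c_x(w)<0$. Indeed, take $w=\bar y$ if $x\in\mathrm{Sol}(P)$, and a suitable point of $P$ otherwise. For $z=x+t(w-x)$ and small $t>0$, continuity gives
$$c_z(x)=-tF(z)^T(w-x)>0.$$
By continuity again, $c_{z_i}(x)>0$ for some $i$. The open sets $\{c_{z_i}>0\}$ thus cover the compact set $P$, and the claim follows.

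For such a $j$, (1.2) gives convex weights for which $a=\sum\lambda_ic_{z_i}-\sigma_j$ is nonnegative on $P$. By (1.1), $a(x^*)\le-\sigma_j<0$ at every equilibrium $x^*$. □

We now turn to feasibility. Put
$$Q=\lceil(n+1)^2\ln(N+1)\rceil .$$

**Lemma 2.4.** Assume (A1) and let $z\in R^n$. With at most $Q$ LP calls, one can either write $z$ as a convex combination of vertices of $\Phi$, or find an affine function that is nonnegative on $\Phi$ and negative at $z$.

*Proof.* List the distinct sets $A=S\cap\{a<0\}$ obtained from affine functions with $a(z)<0$. For each of them fix one such function, scaled to the form $a_A(y)=p_A^T(y-z)-1$. The list is nonempty and has at most $(N+1)^{n+1}$ members.

While the list is nonempty, let $p$ be a centerpoint of the listed vectors $p_A$, and let $u=LP(p)$. If $p^T(u-z)\ge1$, return the function $p^T(y-z)-1$. Otherwise the halfspace $\{q:q^T(u-z)<1\}$ contains $p$. It therefore contains $p_A$ for at least the fraction $1/(n+1)$ of the list. Each of these sets $A$ contains $u$; remove them.

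Unless a function has been returned, the list is empty after at most $Q$ calls. Every set initially listed then contains a returned vertex. So no affine function is negative at $z$ and nonnegative at all returned vertices, and $z$ lies in their convex hull. □

The last lemma is Clarkson's argument [4], with deletions allowed. In dimension $d$ put
$$\alpha=\frac1{2(d+1)},\qquad\beta=\frac1{8(d+1)^2}.$$

**Lemma 2.5.** Give weight 1 to each point of a finite set $X\subset R^d$. Perform, in any order:

- $k$ *doublings*, the $i$-th of which doubles the weights in a halfspace $\{a_i<0\}$ carrying at most the fraction $\alpha$ of the current weight;
- $r$ *deletions*, each of which sets to zero the weights in a set carrying at least the fraction $\beta$ of the current weight.

Suppose that the set $X^+$ of points with positive weight is nonempty, and that no convex combination of $a_1,\dots,a_k$ is nonnegative on $X^+$. Then
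$$k\le6(d+1)\ln|X|,\qquad r\le\beta^{-1}\ln|X|.$$

*Proof.* By (1.2), some $y\in\operatorname{conv}X^+$ has $a_i(y)<0$ for all $i$. By Carathéodory's theorem, $y$ is a convex combination of at most $d+1$ points of $X^+$. Each $a_i$ is negative at one of them, so one of them has weight at least $2^{k/(d+1)}$. The total weight is at most $|X|(1+\alpha)^k(1-\beta)^r$. Taking logarithms,
$$\frac{k(\ln2-1/2)}{d+1}+\beta r\le\ln|X|.$$
Finally, $\ln 2-1/2>1/6$. □

## 3. TWO GAP-MINIMIZING ALGORITHMS

Both algorithms rest on one procedure. Its data are a known set $\Sigma$ of $M\ge2$ points of $R^d$, $d\ge 2$, and an unknown nonempty polytope $K$ whose vertices lie in $\Sigma$. It uses two operations.

- A *test* of $z\in\operatorname{conv}\Sigma$ either confirms that $z\in K$, or *rejects* $z$ by returning an affine function $b$ with $b\ge0$ on $K$ and $b(z)<0$.
- A *consultation* submits a finite nonempty set $U$ of confirmed points. The *answer* is an arbitrary affine function that is nonnegative on $U$. We allow a consultation to remain unanswered forever.

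The goal is a convex combination of answers that is nonnegative on all of $K$.

**Procedure COVER$(K,\Sigma)$**

1. $\mu(v)\leftarrow1$ for all $v\in\Sigma$. Start with no recorded function.

2. If some convex combination of the recorded functions is nonnegative on $\{v:\mu(v)>0\}$, return it and STOP.

3. (Start of a phase.) Let $R$ be a $\beta$-approximation of the normalized weights $\mu$. For each distinct submultiset $R\cap H$, with $H$ a halfspace and $|R\cap H|\ge\alpha|R|/2$, choose one centerpoint. Let $Z$ be the set of these points. Set $\nu(z)\leftarrow1$ for all $z\in Z$.

4. If some convex combination $\bar a$ of the answers received in this phase is nonnegative on $Z$, then record $\bar a$, double $\mu$ on $\{\bar a<0\}$, and go to 2.

5. Let $U\subseteq Z$ be an $\alpha$-net of the normalized weights $\nu$. Test the points of $U$. If one is rejected by a function $b$, set $\mu\leftarrow0$ on $\{b<0\}$ and go to 2.

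6. Submit $U$ and let $a$ be the answer. Double $\nu$ on $\{a<0\}$ and go to 4. Δ

Nets and approximations are taken with the sizes in Theorem 1.1 c).

The purpose of $Z$ is the following. Rejecting a point of $\Sigma$ may discard that point alone. Rejecting a point of $Z$ always discards a substantial share of $\mu$.

**Algorithm 1** (Prescribed accuracy $\varepsilon$)

1. $\eta\leftarrow\eta(\varepsilon)$.

2. Run COVER$(\Phi,S)$, performing tests by Lemma 2.4. Answer a consultation $U$ with $\eta+\sum\lambda_ic_{x_i}$, where the combination of cuts is given by Lemma 2.2.

3. The function returned has the form $\eta+\sum\lambda_ic_{x_i}$ with convex weights. Output $\bar x=\sum\lambda_ix_i$. Δ

Algorithm 1 must be restarted whenever $\varepsilon$ is lowered, so its LP calls accumulate without bound along a convergent sequence. To avoid this we answer consultations by Lemma 2.3. The point $\bar y$ required there is sought by a second copy of COVER, which works on inequalities.

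Identify an affine function $c(y)=p^Ty+p_0$ with $(p,p_0)\in R^{n+1}$, and let
$$\Phi^*=\{c\in[-1,1]^{n+1}: c\ge0\text{ on }\Phi\}.$$
This is a polytope containing $0$. Each of its vertices is the unique solution of $n+1$ equations chosen among $c(v)=0$, $v\in S$, and the $2n+2$ equations of the facets of the cube. Let $S^*$ be the set of all such solutions lying in the cube. It is known, it contains the vertices of the cube, and $|S^*|\le(3N)^{n+1}$.

A test for $\Phi^*$ costs one LP call. Given $c=(p,p_0)$ in the cube, let $u=LP(p)$. If $c(u)\ge0$, confirm $c$. Otherwise reject it with the function $c'\mapsto c'(u)$.

**Algorithm 2** (All accuracies)

A sequence of positive numbers $\varepsilon_1,\varepsilon_2,\dots$ is given.

1. $k\leftarrow1$. Run COVER$(\Phi,S)$, performing tests by Lemma 2.4. Treat each of its consultations $U$ by steps 2 to 6.

2. $P\leftarrow\operatorname{conv}U$ and $m\leftarrow\|F(u)\|+\omega(D)$ for some $u\in U$. Start a new run of COVER$(\Phi^*,S^*)$. Treat each of its consultations $W$ by steps 3 to 5. If this run stops, go to 6.

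3. $\eta\leftarrow\eta(\varepsilon_k)$. Choose $\delta>0$ with $D\omega(\delta)+m\delta\le\eta$. Evaluate $F$ on a finite subset of $P$ that comes within $\delta$ of every point of $P$. Let $E$ consist of those points $x$ of this subset for which $c_x\ge-\eta$ on $U$.

4. With $O=\{y\in\operatorname{conv}S: c(y)\ge0\ \ \forall c\in W\}$, compute
$$\gamma=\min_{y\in O}\max_{x\in E}c_x(y).$$

5. If $\gamma<-\eta$, let $y$ be a minimizer and answer the consultation $W$ with the function $c\mapsto c(y)$.

   Otherwise, find convex weights with $\sum_{x\in E}\lambda_xc_x\ge-\eta$ on $O$. Output $x^k=\sum_{x\in E}\lambda_xx$, set $k\leftarrow k+1$, and go to 3.

6. The function returned by COVER$(\Phi^*,S^*)$ has the form $c\mapsto c(\bar y)$, where $\bar y$ is a convex combination of the points $y$ used in its answers. Answer the consultation $U$ with the function given by Lemma 2.3. Δ

The polytope $O$ is explicit, so steps 3 to 5 make no LP call.

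## 4. CONVERGENCE ANALYSIS

We first analyze COVER. Write $\hat\mu$ for the normalized weights at the start of a phase.

**Lemma 4.1.** The set $Z$ of step 3 is a nonempty subset of $\operatorname{conv}\Sigma$, and:

i) every halfspace $H$ with $\hat\mu(H)>\alpha$ meets $Z$;

ii) every halfspace $H$ that meets $Z$ has $\hat\mu(H)\ge\beta$;

iii) $\ln|Z|=O(d\log d)$.

*Proof.* If $\hat\mu(H)>\alpha$, then $|R\cap H|\ge(\alpha-\beta)|R|\ge\alpha|R|/2$. The centerpoint chosen for $R\cap H$ lies in $\operatorname{conv}(R\cap H)\subseteq H$. This proves i). Taking $H=R^d$ shows that $Z$ is nonempty, and clearly $Z\subseteq\operatorname{conv}\Sigma$.

If $H$ contains a point of $Z$, Theorem 1.1 a) gives
$$\frac{|R\cap H|}{|R|}\ge\frac{\alpha}{2(d+1)}=2\beta.$$
Hence $\hat\mu(H)\ge\beta$, which is ii).

Finally, $|R|=O(d^5\log d)$, and $|Z|\le(|R|+1)^{d+1}$ by Theorem 1.1 b). □

**Lemma 4.2.** Whatever the answers, COVER makes $O(d^4\log d\,\log M)$ consultations and $O(d^6\log^2d\,\log M)$ tests. If all its consultations are answered, it stops and returns a convex combination of answers that is nonnegative on $K$.

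*Proof.* a. *One phase.* The net $U$ is nonempty, since it meets the whole space. An answer $a$ is nonnegative on $U$. So $\{a<0\}$ misses the net and carries at most the fraction $\alpha$ of $\nu$.

Lemma 2.5, with $X=Z$ and no deletions, shows that step 5 is entered at most $1+6(d+1)\ln|Z|=O(d^2\log d)$ times in a phase. Each time there are $O(d^2\log d)$ tests and at most one consultation.

b. *The number of phases.* Suppose a phase ends at step 4. Then $\{\bar a<0\}$ misses $Z$, so $\hat\mu(\{\bar a<0\})\le\alpha$ by Lemma 4.1 i). The update of $\mu$ is a doubling in the sense of Lemma 2.5.

Suppose it ends at step 5. Then $\{b<0\}$ meets $Z$, so $\hat\mu(\{b<0\})\ge\beta$ by Lemma 4.1 ii). The update is a deletion. Since $b\ge0$ on $K$, no vertex of $K$ is ever deleted.

Whenever step 2 fails to stop, Lemma 2.5 therefore applies with $X=\Sigma$. There are at most $1+6(d+1)\ln M+8(d+1)^2\ln M$ phases. Multiplying by the bounds of part a gives the two counts.

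c. *The output.* Each recorded function is a convex combination of answers, and hence so is the function returned. It is nonnegative at all points of positive weight. These include the vertices of $K$. □

**Proposition 4.1.** Let $F$ be continuous and monotone on $\Phi$, and assume (A1).

i) Under (A2), Algorithm 1 outputs $\bar x\in\Phi$ with $g(\bar x)\le\varepsilon$. It makes $O(n^8\log^2n\,\log^2N)$ LP calls and
$$O\big(n^5\log n\,\log N\,(1+\ln^+(C/\eta(\varepsilon)))\big)$$
evaluations of $F$, all in $\Phi$.

ii) Suppose, instead of (A2), that a point of $\mathrm{Sol}(\operatorname{conv}U)$ can be computed for any finite nonempty $U\subset\Phi$. Then an exact equilibrium is found with the same bound on LP calls and $O(n^4\log n\,\log N)$ such computations.

*Proof.* The answers of Algorithm 1 are nonnegative on $U$, and all consultations are answered. By Lemma 4.2 the returned function $\eta+\sum\lambda_ic_{x_i}$ is nonnegative on $\Phi$. Lemma 2.1 gives $g(\bar x)\le\varepsilon$. Each test costs $Q=O(n^2\log N)$ LP calls, and each consultation costs the evaluations counted in Lemma 2.2. This proves i).

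For ii), take $\eta=0$ and answer $U$ with $c_x$, where $x\in\mathrm{Sol}(\operatorname{conv}U)$. Conclude by the second claim of Lemma 2.1. □

**Corollary 4.1.** Assume (A1) and (A2). From any $x\in\Phi$ that is not an equilibrium, one can compute $x'\in\Phi$ with
$$g(x')\le\min\{g(x)/2,\ g(x)^2\}$$
using $O(n^8\log^2n\,\log^2N)$ LP calls.

*Proof.* One LP call gives $g(x)$. Apply Algorithm 1 with the displayed value as $\varepsilon$. □

Iterating gives a method that decreases the gap monotonically, as in [18]. It needs no derivatives, and its number of LP calls per iteration is polynomial in $n$ and $\log N$. We now bound the number of calls over all iterations together.

**Proposition 4.2** (Main result). Let $F$ be continuous and monotone on $\Phi$, and assume (A1) and (A2). For any positive sequence $(\varepsilon_k)$, Algorithm 2 outputs an infinite sequence $x^1,x^2,\dots$ in $\Phi$ with
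$$g(x^k)\le\varepsilon_k\qquad\text{for all }k.$$
It evaluates $F$ only in $\Phi$, finitely many times before each output. The total number of LP calls in the infinite run is
$$O(n^{11}\log^3n\,\log^2N),$$
with an absolute constant. If $\varepsilon_k\to0$, every cluster point of $(x^k)$ is an equilibrium.

*Proof.* Call COVER$(\Phi,S)$ the outer run, and the copies of COVER$(\Phi^*,S^*)$ the inner runs.

a. *Steps 3 and 4 are well defined.* The points of $U$ are confirmed, so $P\subseteq\Phi$ and $\|F\|\le m$ on $P$. The functions of $W$ are confirmed, so $\Phi\subseteq O$.

Let $x,x'\in P$ with $\|x-x'\|\le\delta$, and let $y\in\operatorname{conv}S$. Then
$$|c_x(y)-c_{x'}(y)|=\big|(F(x)-F(x'))^T(y-x)+F(x')^T(x'-x)\big|\le D\omega(\delta)+m\delta\le\eta. \tag{4.1}$$
Consequently, if $x\in\mathrm{Sol}(P)$, any evaluated point within $\delta$ of $x$ belongs to $E$. In particular $E$ is nonempty.

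b. *The outputs are accurate.* If $\gamma\ge-\eta$, the weights of step 5 exist by (1.2). Their combination of cuts is at least $-\eta$ on $O\supseteq\Phi$. Lemma 2.1 gives $g(x^k)\le\varepsilon_k$.

c. *The inner answers.* Suppose $\gamma<-\eta$. The answer $c\mapsto c(y)$ is nonnegative on $W$ because $y\in O$, so it is admissible. Given $x\in\mathrm{Sol}(P)$, take $x'\in E$ within $\delta$ of $x$. By (4.1),
$$c_x(y)\le c_{x'}(y)+\eta\le\gamma+\eta<0. \tag{4.2}$$
The conclusion $c_x(y)<0$ no longer involves $\eta$. It thus holds for all answers of the same inner run, although they may be given at different values of $k$.

d. *The outer answers.* Suppose an inner run stops. By Lemma 4.2, $c(\bar y)\ge0$ for all $c\in\Phi^*$. Every affine function that is nonnegative on $\Phi$ is a positive multiple of an element of $\Phi^*$. Hence $\bar y\in\Phi$, by the separation theorem.

Since $\bar y$ is a convex combination of points satisfying (4.2), we have $c_x(\bar y)<0$ for all $x\in\mathrm{Sol}(P)$. Lemma 2.3 applies. Step 6 therefore terminates, with an answer that is nonnegative on $U$ and negative at every equilibrium.

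e. *There are infinitely many outputs.* Fix an equilibrium $x^*$. By part d, every convex combination of outer answers is negative at $x^*\in\Phi$. By Lemma 4.2 the outer run cannot stop, so one of its consultations is never answered.

By part d, the inner run started for that consultation does not stop. By Lemma 4.2 again, one of its consultations is never answered. Each pass through steps 3 to 5 is finite, and ends with either an answer or an output. Thus the algorithm outputs points forever.

f. *The count.* LP calls occur only in tests. The outer tests use $O(n^8\log^2n\log^2N)$ calls, as in Proposition 4.1. There are $O(n^4\log n\log N)$ outer consultations, each of which starts one inner run. An inner run has $d=n+1$ and $\log M=O(n\log N)$. It makes $O(n^7\log^2n\log N)$ tests, each costing one LP call. The stated bound follows.

All evaluations are made in $P$ or, in step 6, in $\operatorname{conv}(U\cup\{\bar y\})$. Both sets lie in $\Phi$. The last assertion follows from the continuity of $g$. □

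**Remarks.**

i) Every $x^k$ lies in the convex hull of points confirmed by Lemma 2.4. The whole sequence is therefore supported on $O(n^8\log^2n\log^2N)$ vertices.

ii) The algorithm certifies each bound $g(x^k)\le\varepsilon_k$, but it has no test telling it that its last LP call has been made.

iii) Unlike Corollary 4.1, Proposition 4.2 does not assert that $g(x^k)$ is monotone. Unlike Proposition 4.1, it gives no polynomial bound on evaluations, because of steps 3 and 6.

## 5. IMPLEMENTATION CONSIDERATIONS AND LIMITS

The large exponents come from keeping every evaluation feasible and from serving all accuracies at once. Without these two requirements the count is much smaller. Put $\Omega=\operatorname{conv}S$.

**Proposition 5.1.** Assume (A1), and let $F$ be continuous and monotone on $\Omega$.

i) Suppose $F$ is strictly monotone, and that the VI for $F-p$ over an explicit polytope in $\Omega$ can be solved exactly for any $p\in R^n$. Then the equilibrium is found with at most $Q+n=O(n^2\log N)$ LP calls.

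ii) Suppose instead that (A2) holds on $\Omega$ and that $F$ can be evaluated on $\Omega$. Then, for any $\varepsilon>0$, the same number of LP calls and finitely many evaluations yield $x\in\Phi$ with $g(x)\le\varepsilon$.

*Proof.* i) For each nonempty $T\subseteq S$ with $|T|\le n+1$, compute the unique solution of the VI for $F$ over $\operatorname{conv}T$. Let $X$ be the set of these points, so that $|X|\le(N+1)^{n+1}$. The equilibrium $x^*$ lies in the convex hull of at most $n+1$ vertices of $\Phi$ and solves the VI there. Hence $x^*\in X$.

While $|X|>n+1$, do the following. Let $p$ be a centerpoint of the multiset $(F(x))_{x\in X}$, let $u=LP(p)$, and let $z$ solve the VI for $F-p$ over $\Omega$. Remove every $x\ne z$ with $(F(x)-p)^T(u-z)\le0$.

The point $x^*$ is never removed, since
$$\begin{aligned}(F(x^*)-p)^T(u-z)={}&F(x^*)^T(u-x^*)+p^T(x^*-u)\\&+(F(z)-p)^T(x^*-z)+(F(x^*)-F(z))^T(x^*-z).\end{aligned}$$
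All four terms are nonnegative, and the last is positive if $x^*\neq z$.

At least $|X|/(n+1)-1$ points are removed. So $|X|-(n+1)$ is multiplied by at most $n/(n+1)$, and $|X|\le n+1$ after at most $Q$ calls.

Now take two remaining points $x\ne x'$. Strict monotonicity gives $c_x(x')+c_{x'}(x)<0$, so we may assume $c_x(x')<0$. One LP call decides whether $c_x\ge0$ on $\Phi$. If so, $x'\notin\Phi$ and we remove $x'$. If not, $x\ne x^*$ and we remove $x$. After at most $n$ such calls only $x^*$ remains.

ii) Choose $\delta,\rho>0$ with $D(2\omega(\delta)+\rho D)\le\varepsilon$. Evaluate $F$ on a finite set that comes within $\delta$ of every point of $\Omega$. Select any monotone mapping $\tilde F$ on $\Omega$ that has modulus $\omega$ and agrees with these values. One exists, because $F$ qualifies.

Fix $s\in S$ and apply i) to $G(x)=\tilde F(x)+\rho(x-s)$. This mapping is strictly monotone and requires no further evaluation of $F$. Since $\|G-F\|\le\varepsilon/D$ on $\Omega$, its equilibrium has $g\le\varepsilon$. □

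The selection of $\tilde F$ is not an efficient step; part ii) is a statement about queries only.

The dependence on $\log N$ in Proposition 5.1 is the right one. The next bound is an analogue, for LP calls, of the communication bound in [2]. That the dimension alone does not bound the oracle calls in exact linear programming is observed in [5].

**Proposition 5.2.** Let $n$ be even, $k\ge1$, and $F(x)=x$. There are a set $S$ with $N<n\,2^{2k+1}$ and a number $\varepsilon>0$ with the following property. Any deterministic algorithm that returns $x\in\Phi$ with $g(x)\le\varepsilon$, for every polytope $\Phi$ with vertices in $S$, makes at least $nk/2$ LP calls on some instance.

*Proof.* Split $R^n$ into $n/2$ coordinate planes. For each plane, and each dyadic interval $J\subseteq[0,1]$ of length $2^{-\ell}$ with *level* $\ell\le2k$ and midpoint $\theta_J$, put the two points $\pm2^{-\ell}(1,\theta_J)$ of that plane in $S$. Let $\rho>0$ be the least distance from $0$ to the convex hull of a nonempty subset of $S$ whose hull misses $0$. Take $\varepsilon=\rho^2/2$.

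An adversary keeps a dyadic interval $I_j$ for each plane $j$, initially $[0,1]$. A point of plane $j$ is *live* if its interval is contained in $I_j$. Let $U$ be the set of replies so far. Given $p$, the adversary first perturbs it so that it takes distinct values on $S$, preserving all strict inequalities between values. It then returns the minimizer among $U$ and the live points.

Suppose the reply is new, lies in plane $j$, and has interval $J$. Then $I_j$ is replaced by the left half of $J$ if the sign is $+$, and by the right half otherwise.

The level of $J$ exceeds the former level of $I_j$ by at most one. Indeed, the absolute value of an affine function on $I_j$ is at most twice its larger absolute value at the midpoints of the two halves. Because of the factors $2^{-\ell}$ and the two signs, no deeper point can be the unique minimizer. Thus a call raises the level of at most one interval, and by at most two.

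For $\theta$ interior to $I_j$, the form $(w,t)\mapsto t-\theta w$ is positive on all replies in plane $j$. Summing these forms over the planes shows that $0\notin\operatorname{conv}U$.

A correct algorithm makes at least one call, since $\Phi$ may be any single point of $S$. Suppose it stops after fewer than $nk/2$ calls. Some $I_j$ then has level at most $2k-2$, so a pair $\pm v$ is still live. The live set only shrinks. Hence all replies are correct for both
$$\Phi_0=\operatorname{conv}U\qquad\text{and}\qquad\Phi_1=\operatorname{conv}(U\cup\{v,-v\}).$$
The output $x$ must lie in $\Phi_0$, so $\|x\|\ge\rho$. But $0\in\Phi_1$, so on $\Phi_1$ we have $g(x)\ge\|x\|^2>\varepsilon$. This is a contradiction. □

Since $k$ is arbitrary, no bound in terms of $n$ alone is possible.

**Traffic assignment.** Consider an acyclic network with $n$ links and integer demands of total $B\ge1$. The vertices of the link flow polytope are all-or-nothing assignments, so we may take $S=\{0,\dots,B\}^n$. An LP call is one round of shortest path computations. Our price vectors may have negative entries. On a network with cycles one can bound each commodity's link flows by its demand, and use minimum cost flow computations instead.

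For monotone link costs with a known modulus of continuity, separable or not, Proposition 4.2 gives a sequence whose gap tends to zero with $O(n^{13}\log^3n\log^2(B+1))$ rounds in all. If these hypotheses hold on the whole box $[0,B]^n$, Proposition 5.1 reaches any prescribed gap in $O(n^3\log(B+1))$ rounds. Neither number depends on the cost functions.

These results do not give a practical method, since the procedures handle $S$, and families of its subsets, by enumeration. We leave open whether an accuracy-independent polynomial number of LP calls is compatible with polynomial running time for monotone VIs. We also leave open the factor of about $n$ between Propositions 5.1 and 5.2.
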